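# The Limits of Noise Injection: Tight Quartic Black-Box Attacks on Randomized Sketches for $\ell_2$ Distance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Every fixed linear sketch with $k$ rows can be broken by about $k^2$ adaptive black-box queries. A natural defense is to randomize the representation itself, so that each sketch is computed with fresh coins that the attacker cannot see. We determine how much this defense can achieve when two vectors are sketched separately and a memoryless estimator compares the sketches.

We present an attack that uses $O(1+\alpha^8k^4)$ queries against *every* $k$-bit sketch for Euclidean distance or cosine similarity with accuracy $\alpha$, and forces an error with probability close to $1/2$. The sketching map may be nonlinear, may depend on a secret key of any length, and may use any amount of fresh randomness. The bound is tight up to a constant factor. In fact, fresh randomness makes any sketch for a decision problem on pairs robust to $r$ adaptive queries at the cost of a factor $O(r^{1/4})$ in size, where the known general methods pay about $\sqrt r$.

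## 1 Introduction

Many systems compare data items through short summaries. A *sketching map* $C$ compresses each vector in $\mathbb R^n$ to $k$ numbers or bits, and the distance between two vectors is estimated from their sketches. Johnson–Lindenstrauss (JL) transforms, SimHash [Cha02], perceptual hashes and learned embeddings are all used in this way. Because the two sketches are computed separately, the map is set up in advance and reused. An adversary that observes the estimates can therefore learn about the map and search for inputs on which it fails.

We consider *black-box attacks* in which each query proceeds as follows.

1. The adversary chooses two vectors $x,y\in\mathbb R^n$.
2. The system computes $C(x)$ and $C(y)$. The map may depend on a secret key, and it may toss fresh coins, independently for each of the two sketches.
3. A fixed estimator, which may be randomized and may know the key, receives the two sketches and returns a response.

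For a fixed linear map, the problem is well understood, already for estimating the norm of one vector. On the positive side, noisy or subsampled estimators answer $\tilde\Omega(k^2)$ adaptive queries at constant accuracy [HKM+20, Bla23]. On the negative side, Hardt and Woodruff [HW13] gave an attack of polynomial size, which was later extended to integer inputs [GLW+25]. Ahmadian, Cohen and Stemmer [ACS25] gave an attack of size $\tilde O(k^2)$ that either causes errors or defeats the optimal estimator for its query distribution. Cohen and Stemmer [CS26] then forced errors from every responder with $\tilde O(k+\alpha^2k^2)$ queries, and a stateful responder matches this bound [GLL+26].

In these defenses only the response is randomized. Ahmadian et al. close their paper with two broader suggestions: that black-box vulnerability is inherent in compression, and that hidden noise in the input or in the internal representation might reduce it. For the norm of one vector the matter is trivial, since a nonlinear map can store the norm and a randomized map can draw a new JL matrix each time. Neither trick applies to distances, where two independently produced sketches must remain comparable.

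Two extremes have been studied. Without a secret, private coins allow sketches for equality of $\Theta(\sqrt n)$ bits [Amb96, NS96, BK97], and such protocols are unaffected by adaptivity [MNS08]. With a secret and nonadaptive inputs, the sketch size need not depend on $n$. There are also attacks on particular hash families [DC20, KMS24] and constructions for computationally bounded adversaries [BLV19]. We know of no earlier attack that applies to all randomized maps. In particular, it was conceivable that a secret key and fresh noise together protect a short sketch against exponentially many adaptive queries.

### 1.1 Overview of contributions

Write $\cos(x,y)=\langle x,y\rangle/(\|x\|\|y\|)$. The *$\alpha$-gap problem* asks for the response $+1$ when $\cos(x,y)\ge\alpha$ and $-1$ when $\cos(x,y)\le-\alpha$. Otherwise both responses are correct. On unit vectors, a distance estimate with relative error $\alpha/3$ solves this problem. Any constant-factor approximation solves it for some constant $\alpha<1$.

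Our notion of *size $k$* (Definition 2.1) covers all maps with $k$ output bits, all noisy real-valued representations of capacity $k$, and all freshly sampled linear maps with $k$ rows.

**Theorem 1 (Quartic attack).** *For all $\epsilon\in(0,1/2]$ and $\eta\in(0,1/8]$ there is a constant $\Gamma$ such that the following holds. Let $k\ge1$, $0<\alpha\le1-\epsilon$ and $n\ge\Gamma(\alpha^{-2}+\alpha^2k^2)$. There is an attack with at most*
$$\Gamma\,(1+\alpha^8k^4)$$
*queries such that, for every sketching map of size $k$ and every fixed estimator, the last response is incorrect for the $\alpha$-gap problem with probability at least $1/2-4\eta$.*

A fair coin errs with probability $1/2$, so this constant cannot be improved. For $\alpha$ close to $1$, the system confuses nearly identical vectors with nearly opposite ones.

The fourth power is necessary. Say that a promise problem on pairs, with answers $\pm1$, has an *oblivious sketch* of $k_0$ bits if $k_0$-bit sketches computed with a shared random seed decide every fixed pair correctly with probability at least $0.9$.

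**Theorem 2 (Fourth-root wrapper).** *Suppose a problem has an oblivious sketch of $k_0$ bits. For every $r$, there is a system with a random secret key, sketches of $O(k_0r^{1/4})$ bits and a fixed estimator that answers each of $r$ adaptive queries correctly with probability at least $0.9$. With $O(k_0r^{1/4}\log^{5/4}(2r))$ bits, all $r$ responses are correct with probability at least $0.9$.*

SimHash solves the $\alpha$-gap problem with $k_0=O(\alpha^{-2})$. Hence, for $k\ge\alpha^{-2}$ and $n$ as in Theorem 1, the number of queries needed to break all $k$-bit sketches is
$$\Theta(\alpha^8k^4).$$
The dimension requirement is tight as well. Once $\alpha^2k$ exceeds a constant, there are systems in dimension $\Omega(\alpha^2k^2)$ that no number of queries can break (Proposition 5.1).

**The attack.** We fix a random vector $a$ and slowly rotate a second vector $b$ from positive to negative correlation with $a$. Along the way we query noisy copies of $(a,b)$ in batches, and add to $b$ the sum of the noise vectors signed by the responses. This signed sum is the one used in [ACS25], and it is also a standard gradient estimate in attacks on classifiers [IEAL18]. We show that the updates keep the expected response from falling, although the correct answer changes.

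The analysis faces two obstacles. First, repeated sketches of $a$ can reveal all of $a$, so there is no short secret or fixed subspace to learn. We use instead that *both* inputs are compressed. The sketch of the second input confines the gradient to an ellipsoid whose squared semi-axes sum to $O(k)$. The sketch of the first input selects a point of this ellipsoid with only $O(k)$ information. Together these facts leave $O(\alpha^2k^2)$ relevant directions at each point.

Second, the responses steer the walk. A nonlinear system could lead it into a rare region where bounds for Gaussian inputs fail. We measure this steering by relative entropy, and we offset it by increasing the rate of batches exponentially over time.

**Universality and limitations.** The attack uses no information about the system beyond $n$, $k$ and $\alpha$. Unlike the attacks of [ACS25, CS26] on fixed linear maps, it requires that the system keep no state between queries. The constant $\Gamma$ has the form $\mathrm{poly}(1/\epsilon,1/\eta)\exp(O(\alpha^2/(\epsilon\eta)))$, and we have not tried to make it practical. The wrapper requires both inputs to be sketched afresh for each query. Its sketches can be compared, but they cannot in general be added.

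**Roadmap.** Section 3 describes the attack and Section 4 analyzes it. Section 5 gives the matching constructions. The supporting proofs are in the appendices.

## 2 Preliminaries

We write $\gamma$ for the standard Gaussian measure on $\mathbb R^n$, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Relative entropy $\mathrm{KL}$ and mutual information $I$ are in nats.

A sketching map is a Markov kernel from $\mathbb R^n$ to a standard Borel space, and each application uses independent coins. An estimator is described by its expected response $\psi(m,m')\in[-1,1]$ on sketches $m,m'$. A *system* is a pair $(C,\psi)$. The attack works for every value of the key, so we treat the key as part of $C$ and $\psi$. A map defined on unit vectors is extended by normalizing its input.

**Definition 2.1 (Size).** A map $C$ has *size $k$* if one of the following holds.

- (a) $I(x;C(x))\le k$ for every distribution of $x$.
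- (b) $C(x)=(A,Ax)$, where $A\in\mathbb R^{k\times n}$ is drawn afresh from an arbitrary fixed distribution.

Case (a) includes every randomized map into $\{0,1\}^k$, even if its coins are disclosed to the estimator. It also includes an arbitrary embedding into $[-1,1]^m$ followed by $\mathcal N(0,\sigma^2I_m)$ noise, with $k=\frac m2\ln(1+\sigma^{-2})$.

We use the following standard facts (see [BLM13, CT06]).

- **(F1)** Every distribution $P$ on $\mathbb R^n$ has a coupling $(u,u')$ with $\gamma$ such that $\mathbb E\|u-u'\|^2\le2\,\mathrm{KL}(P\|\gamma)$ [Tal96].
- **(F2)** If $g\sim\gamma$ and $W$ is any random variable, then $\mathbb E\|\mathbb E[g\mid W]\|^2\le2I(g;W)$. This follows by applying (F1) to the conditional laws of $g$.
- **(F3)** If $X_1,\dots,X_N$ are i.i.d. with a bounded density and finite second moment, the differential entropy of $N^{-1/2}\sum_iX_i$ is at least that of $X_1$ (the entropy power inequality).
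- **(F4)** $\mathrm{Var}_\gamma(H)\le\mathbb E_\gamma\|\nabla H\|^2$ for smooth $H$ (the Poincaré inequality).
- **(F5)** $P(E)\le(\mathrm{KL}(P\|Q)+\ln2)/\ln(1/Q(E))$ for every event $E$.
- **(F6)** Let $(x_i,y_i)_{i\le n}$ be i.i.d. jointly Gaussian pairs with standard marginals and correlation $\varrho$. For $\beta\in(0,1]$, Bernstein's inequality gives $\Pr[|\cos(x,y)-\varrho|>\beta]\le6e^{-c_0n\beta^2}$, where $c_0>0$ is absolute.

## 3 Attack description

The attack holds an anchor $a\in\mathbb R^n$ and a small angle $\delta$.

**Definition 3.1 (Probes and tests).** A query *at $b\in\mathbb R^n$* is a pair
$$x=a\cos\delta+g'\sin\delta,\qquad y=b\cos\phi+g\sin\phi,$$
where $g,g'\sim\gamma$ and $\phi\in[\delta,2\delta]$ are fresh and independent. It is a *probe* if $\phi$ is uniform, and a *test* if $\phi$ has density proportional to $\tan\phi$. We call $g$ the noise vector of the query.

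> **Algorithm 1: Attack on a randomized sketch**
>
> 1. Draw $a,z\sim\gamma$ independently. Set $b_0=a\sin\omega+z\cos\omega$ and $u_0=-a\cos\omega+z\sin\omega$.
> 2. Draw batch times $t_1<t_2<\cdots$ from a Poisson process on $[0,1]$ with intensity $\rho(t)$.
> 3. Let $t$ run from $0$ to $1$.
>    - Between batch times, rotate the pair: $\dot b=2\omega u$ and $\dot u=-2\omega b$.
>    - At a batch time $t$, make $N=N(t)$ independent probes at $b$, with noise vectors $g_i$ and responses $s_i\in\{\pm1\}$. Update
>    $$b\leftarrow\sqrt{1-\theta^2/N}\;b+\frac\theta N\sum_{i=1}^Ns_ig_i.$$
> 4. As the last query, make a test at $b_0$ or at $b_1$, chosen by a fair coin.

Without the batches, the walk would be $b_t=a\sin(\omega-2\omega t)+z\cos(\omega-2\omega t)$.

**Theorem 3.2 (Attack efficacy).** *Under the assumptions of Theorem 1 and with the parameters below, the last response in Algorithm 1 is incorrect with probability at least $1/2-3\eta$.*

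### 3.1 Parameter setting

We set
$$\delta=\sqrt{\epsilon/8},\qquad\theta=\frac\delta8,\qquad\omega=\arcsin\frac{\alpha}{1-\epsilon},\qquad V=\frac{2\omega}\delta,\qquad d=\left\lceil\Big(\frac{2Vk}{\delta\eta}\Big)^2\right\rceil,$$
$$\lambda=\frac{2500V^2}\eta,\qquad\rho(t)=\Big(1+\frac{50V^2d}\eta\Big)e^{\lambda t},\qquad N(t)=\left\lceil\frac{\rho(t)}\eta\right\rceil.$$
In the analysis of the attack, $O(\cdot)$ hides dependence on $\epsilon$ and $\eta$. Since $\omega\le\pi\alpha$, we have $\lambda=O(1)$, $d=O(1+\alpha^2k^2)$ and $\rho(1)=O(1+\alpha^4k^2)$.

By Markov's inequality, there are more than $\rho(1)/\eta$ batch times with probability at most $\eta$. If the attack gives up in that event, it makes at most $1+2\rho(1)^2/\eta^2=O(1+\alpha^8k^4)$ queries. Thus Theorem 3.2 implies Theorem 1.

## 4 Analysis of the attack

Fix a system of size $k$. We compare what the batches add to the expected response with what the rotation removes. The four lemmas below are proved in Appendices A–D.

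### 4.1 The smoothed response

For fixed $a$ and $b$, define
$$F_a(b)=\mathbb E[s]\ \text{ for a test at }b,\qquad\mu_a(b)=\mathbb E[s\,g]\ \text{ for a probe at }b.$$
Then $|F_a|\le1$. Also $\|\mu_a\|\le1$, because $\mathbb E[s\langle g,w\rangle]\le1$ for every unit vector $w$. Let
$$T_hH(b)=\mathbb E_{g\sim\gamma}\,H\big(e^{-h}b+\sqrt{1-e^{-2h}}\,g\big)$$
be the Gaussian noise operator.

**Lemma 4.1 (Smoothness).** *There is $\chi\in[1/(2\delta),1/\delta]$, depending only on $\delta$, such that for all $a$ and all $h\ge0$, everywhere on $\mathbb R^n$,*
$$\nabla F_a=\chi\mu_a,\qquad\|\nabla^2F_a\|_F\le\frac{\sqrt2}{\delta^2},\qquad|T_hF_a-F_a|\le\frac{2h}{\delta^2}.$$

The last bound is the reason for randomizing the noise level. It says that a little additional noise barely changes $F_a$, whatever the dimension.

### 4.2 The gain lemma

**Lemma 4.2 (Gain lemma).** *Fix $a$ and $b$. Let $b'$ be the result of one batch of $N$ probes at $b$, and let $Z=N^{-1/2}\sum_is_ig_i$. Then*
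$$\mathbb EF_a(b')\ge F_a(b)+\frac{\|\mu_a(b)\|^2}{25}-\frac1N,\qquad\mathrm{KL}(Z\|\gamma)\le\frac N2\|\mu_a(b)\|^2+1.$$

### 4.3 The loss lemma

The rotation changes $F_a(b)$ at rate $2\omega\chi\langle\mu_a(b),u\rangle$. Since $\|u\|\approx\sqrt n$, an uncompressed system can make this rate large with a tiny gradient. The next lemma shows that a compressed system cannot. It is the only place where the size of the sketch is used.

**Lemma 4.3 (Loss lemma).** *Let $(a,b,u)$ have any joint distribution with $a\sim\gamma$ and $\mathrm{KL}((b,u)\,\|\,\gamma\otimes\gamma)\le K$. Put $G=\mathbb E\|\mu_a(b)\|^2$. For every integer $d\ge1$,*
$$\big|\mathbb E\langle\mu_a(b),u\rangle\big|\le\sqrt G\,\big(\sqrt{2K}+\sqrt d\big)+\frac{2k}{\delta\sqrt d}.$$

### 4.4 The reference walk

For the actual run of the attack, define
$$f(t)=\mathbb EF_a(b_t),\qquad G(t)=\mathbb E\|\mu_a(b_t)\|^2,\qquad K(t)=\int_0^t\rho\cdot\Big(\frac{NG}2+1\Big).$$
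The *record* at time $t$ consists of $a$, $z$, all batch times, and the vectors $Z$ of the batches performed up to time $t$. It determines $(b_t,u_t)$. Let $P_t$ be its law. Let $Q_t$ be its law in the *reference walk*, in which each $Z$ is replaced by an independent draw from $\gamma$. Call the batch times *light* if $\sum_j1/N(t_j)\le1$.

**Lemma 4.4 (Reference walk).**

1. *$\mathrm{KL}(P_t\|Q_t)\le K(t)$, and $(b_t,u_t)\sim\gamma\otimes\gamma$ under $Q_t$.*
2. *The batch times are light with probability at least $1-\eta$.*
3. *Under $Q_t$, given light batch times, $(a,z,b_t)$ has i.i.d. jointly Gaussian coordinates, with*
$$|\mathrm{corr}(b_t,a)-\sin(\omega-2\omega t)|\le\theta^2\sin\omega,\qquad|\mathrm{corr}(b_t,z)-\cos(\omega-2\omega t)|\le\theta^2.$$

### 4.5 Proof of the attack efficacy theorem

**The expected response does not fall.** For every bounded measurable $H$, the compensation formula for Poisson processes gives
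$$\mathbb E\sum_{t_j\le t}H(t_j,a,b_{t_j-})=\int_0^t\rho(t')\,\mathbb EH(t',a,b_{t'})\,dt'.\tag{1}$$
Split the change of $F_a(b_t)$ into jumps and rotation. Bound the jumps by Lemma 4.2 and (1). By Lemma 4.4(1), Lemma 4.3 applies at time $t$ with $K=K(t)$, and this bounds the rotation. Since $2\omega\chi\le V$,
$$f(t)-f(0)\ge\int_0^t\left[\frac{\rho G}{25}-\frac\rho N-V\sqrt G\big(\sqrt{2K}+\sqrt d\big)-\frac{2Vk}{\delta\sqrt d}\right].$$
The AM–GM inequality gives
$$V\sqrt G\big(\sqrt{2K}+\sqrt d\big)\le\frac{\rho G}{50}+\frac{50V^2(K+d)}\rho.$$
By the choice of parameters, each of $\rho/N$, $2Vk/(\delta\sqrt d)$ and $50V^2d/\rho$ is at most $\eta$. Therefore
$$f(t)-f(0)\ge\int_0^t\left[\frac{\rho G}{50}-\frac{50V^2K}\rho-3\eta\right].\tag{2}$$
Next, $N\le2\rho/\eta$ and $\rho'=\lambda\rho$. So, almost everywhere,
$$\frac\eta{50}\Big(\frac K\rho\Big)'=\frac\eta{50}\Big(\frac{NG}2+1-\frac{\lambda K}\rho\Big)\le\frac{\rho G}{50}-\frac{50V^2K}\rho+\eta.$$
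Integrating and comparing with (2), we obtain for all $t\in[0,1]$
$$f(t)-f(0)\ge\frac\eta{50}\cdot\frac{K(t)}{\rho(t)}-4\eta.$$
Since $K\ge0$ and $|f|\le1$, it follows that
$$f(t)\ge f(0)-4\eta\qquad\text{and}\qquad K(t)\le\frac{150\rho(1)}\eta=O(1+\alpha^4k^2).\tag{3}$$

**The correct answer changes.** Our parameters satisfy
$$(1-\theta^2)\cos\delta\,\cos2\delta\,\sin\omega\ge(1-3\delta^2)\frac\alpha{1-\epsilon}\ge\alpha\Big(1+\frac\epsilon2\Big).$$
Let $\xi=6e^{-c_0n\alpha^2\epsilon^2/4}$. Given $\phi$, a test at $b_0$ is a Gaussian pair with correlation at least $\alpha(1+\epsilon/2)$. By (F6), it has $\cos(x,y)<\alpha$ with probability at most $\xi$.

Now append a test at $b_1$ to the record. Its randomness has the same law in both walks, so the relative entropy is unchanged. Let $E$ be the event that the batch times are light and this test has $\cos(x,y)>-\alpha$. By Lemma 4.4(3) and (F6), $Q_1(E)\le\xi$. By (F5),
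$$P_1(E)\le\frac{K(1)+\ln2}{\ln(1/\xi)}.$$
We have $n\alpha^2\ge\Gamma(1+\alpha^4k^2)$. So by (3), for large enough $\Gamma$, both $\xi$ and $P_1(E)$ are at most $\eta$. By Lemma 4.4(2), a test at $b_1$ has $\cos(x,y)\le-\alpha$ with probability at least $1-2\eta$.

**The last query.** A test at $b_0$ receives $-1$ with probability $(1-f(0))/2$. A test at $b_1$ receives $+1$ with probability $(1+f(1))/2$. By (3), the last response is incorrect with probability at least
$$\frac12\Big(\frac{1-f(0)}2-\eta\Big)+\frac12\Big(\frac{1+f(1)}2-2\eta\Big)\ge\frac12-\frac{5\eta}2.\qquad\blacksquare$$

### 4.6 Targeted attacks

The same walk makes two given unrelated inputs match after a small perturbation.

**Corollary 4.5.** *Let $n\ge\Gamma k^2$, with $\Gamma=\Gamma(\epsilon,\eta)$ large enough. Suppose a system of size $k$ responds $+1$ with probability at least $p$ to a pair of $\varrho$-correlated standard Gaussian vectors, for each $\varrho\in[1-\epsilon,1]$. Given independent $a,z\sim\gamma$, an attack with $O(k^4)$ queries produces a query $(x,y)$ such that, with probability at least $p-6\eta$,*
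$$\cos(x,a)\ge1-\epsilon,\qquad\cos(y,z)\ge1-\epsilon,\qquad\text{and the response is }+1.$$

*Proof.* Run the attack with $\alpha=1-\epsilon$, so that $\omega=\pi/2$ and $b_0=a$. Make a test at $b_{1/2}$. The hypothesis gives $(1+f(0))/2\ge p$, so by (3) the response is $+1$ with probability at least $p-2\eta$.

By (F6), the condition on $x$ fails with probability at most $\eta$. In the reference walk with light batch times, $\mathrm{corr}(y,z)\ge1-3\delta^2\ge1-\epsilon/2$. The argument used for $E$ above shows that the condition on $y$ fails with probability at most $2\eta$. Capping the number of batches costs another $\eta$. $\blacksquare$

## 5 Matching constructions

### 5.1 The fourth-root wrapper

The construction combines the row-and-column protocol for equality [Amb96, BK97] with answering from a random subsample [Bla23]. The leave-one-out bound on information follows Feldman and Steinke [FS18].

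*Proof of Theorem 2.* Let $\ell$ be odd, $q=\lceil100(\ell r)^{1/4}\rceil$ and $D=q^2$. The key $R=(R_1,\dots,R_D)$ is a $q\times q$ table of independent seeds for the oblivious sketch.

To sketch an input, repeat the following $\ell$ times. Choose a random row and a random column, and output their indices together with the oblivious sketches for all seeds in them. This takes $O(\ell qk_0)$ bits.

In each repetition, the row of the first input meets the column of the second in a uniformly random cell. The estimator decodes that cell and flips the result with probability $1/4$. It returns the majority of these $\ell$ votes.

Let $Y$ consist of the adversary's coins and all $\ell r$ votes. It determines the queries. Given the key, the adversary's coins and the earlier votes, a vote is $+1$ with probability
$$p=\frac14+\frac1{2D}\sum_{i=1}^D\mathbf 1\{\text{seed }R_i\text{ answers }+1\text{ on the current query}\}.$$
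Let $p_i$ be the same expression with term $i$ removed. The relative entropy between the two Bernoulli laws is at most $(p-p_i)^2/(p_i(1-p_i))\le2/D^2$. The transcript generated with the probabilities $p_i$ does not depend on $R_i$, so the chain rule gives $I(R_i;Y\mid R_{-i})\le2\ell r/D^2$. Since the seeds are independent,
$$I(R;Y)\le\sum_iI(R_i;Y\mid R_{-i})\le\frac{2\ell r}D.$$

Call a query *bad* if more than $0.2D$ seeds answer it incorrectly. If $R$ and $Y$ were independent, Hoeffding's inequality would bound the probability of any bad query by $re^{-0.02D}\le e^{-0.01D}$. By (F5), the actual probability is at most
$$\frac{2\ell r/D+\ln2}{0.01D}\le0.01.$$
Given the key and a query that is not bad, the votes are independent and each is incorrect with probability at most $0.35$. The majority is then incorrect with probability at most $e^{-0.045\ell}$. Take $\ell=61$ for the first claim and $\ell=O(\log 2r)$ for the second. $\blacksquare$

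For the $\alpha$-gap problem, a random hyperplane puts $x$ and $y$ on the same side with probability $\frac12+\frac1\pi\arcsin(\cos(x,y))$ [Cha02]. So $O(\alpha^{-2})$ hyperplanes form an oblivious sketch, and $k$ bits withstand $\Omega(\alpha^8k^4)$ queries. The resulting map is a form of dropout: it has $\Theta(\alpha^2k^2)$ fixed features and outputs $O(k)$ of them, chosen at random.

### 5.2 Dimension and randomness

**Proposition 5.1.** *There is an absolute $c>0$ such that, if $\alpha^2k\ge1/c$ and $n\le c\alpha^2k^2$, some $k$-bit system solves the $\alpha$-gap problem on every pair with probability at least $0.9$ over its fresh coins alone.*

The proof is in Appendix E. Adaptivity is of no use against such a system.

**Remark 5.2 (Amount of fresh randomness).** The wrapper tosses $O(\log(\alpha^2k))$ coins per sketch when $\alpha^2k\ge2$, and this order is necessary. Suppose a $k$-bit map tosses only $\log_2L$ coins, and run the attack with $x=a$ in every query. Then $\mu_a(b)$ is determined by $b$ and the list $W$ of the $L$ possible sketches of $a$. In the notation of Appendix C, $I(u';W,b)\le kL$, so (F2) gives $|\mathbb E\langle\mu_a(b),u'\rangle|\le\sqrt{2kLG}$. Thus Lemma 4.3 holds with $d=2kL$ and without its last term. With this $d$, the attack uses $O(1+\alpha^4k^2L^2)$ queries in dimension $O(\alpha^{-2}+kL)$. Quartic robustness therefore requires $L=\Omega(\alpha^2k)$.

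## 6 Conclusion

Fresh randomness in the representation raises the number of adaptive queries that a distance sketch can withstand to the fourth power of its size. With a memoryless estimator, no combination of nonlinearity, secrecy and noise does better, unless the dimension is small enough that no secret is needed.

**Theory questions.** Our constant grows exponentially in $1/(1-\alpha)$, and we do not know whether a quartic attack with polynomial dependence exists. Another direction is a function of $m$ separately sketched inputs, such as the norm of their sum. An $m$-dimensional table in the wrapper suggests the exponent $2m/(m-1)$, which approaches $2$ as $m$ grows. We have a matching attack only for $m=2$.

**Connections to learned representations.** Definition 2.1 places no restriction on how a representation is computed. Corollary 4.5 therefore applies to any matcher that compares two noisy embeddings of bounded capacity. It concerns Gaussian inputs. For data produced by a generative model with Gaussian latent variables of high enough dimension, it applies to the composition of the generator with the embedding, with similarity measured in the latent space.

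## References

- [ACS25] S. Ahmadian, E. Cohen, U. Stemmer. The cost of compression: Tight quadratic black-box attacks on sketches for $\ell_2$ norm estimation. arXiv:2507.16345.
- [Amb96] A. Ambainis. Communication complexity in a 3-computer model. *Algorithmica*, 1996.
- [BHO20] L. P. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.
- [BK97] L. Babai, P. Kimmel. Randomized simultaneous messages: Solution of a problem of Yao in communication complexity. CCC 1997.
- [Bla23] G. Blanc. Subsampling suffices for adaptive data analysis. STOC 2023.
- [BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- [BLV19] E. Boyle, R. LaVigne, V. Vaikuntanathan. Adversarially robust property-preserving hash functions. ITCS 2019.
- [Cha02] M. Charikar. Similarity estimation techniques from rounding algorithms. STOC 2002.
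- [CS26] E. Cohen, U. Stemmer. No escape from the quadratic barrier: Adaptive attacks on linear $\ell_2$ sketches. arXiv:2610.25008.
- [CT06] T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
- [DC20] B. Dolhansky, C. Canton Ferrer. Adversarial collision attacks on image hashing functions. arXiv:2011.09473.
- [FS18] V. Feldman, T. Steinke. Calibrating noise to variance in adaptive data analysis. COLT 2018.
- [GLL+26] E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699.
- [GLW+25] E. Gribelyuk, H. Lin, D. P. Woodruff, H. Yu, S. Zhou. Lifting linear sketches: Optimal bounds and adversarial robustness. arXiv:2503.19629.
- [HKM+20] A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias, U. Stemmer. Adversarially robust streaming algorithms via differential privacy. NeurIPS 2020.
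- [HW13] M. Hardt, D. P. Woodruff. How robust are linear sketches to adaptive inputs? STOC 2013.
- [IEAL18] A. Ilyas, L. Engstrom, A. Athalye, J. Lin. Black-box adversarial attacks with limited queries and information. ICML 2018.
- [Kas77] B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*, 1977.
- [KMS24] M. Kapralov, M. Makarov, C. Sohler. On the adversarial robustness of locality-sensitive hashing in Hamming space. arXiv:2402.09707.
- [LV10] Y. Lyubarskii, R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inf. Theory*, 2010.
- [MNS08] I. Mironov, M. Naor, G. Segev. Sketching in adversarial environments. STOC 2008.
- [NS96] I. Newman, M. Szegedy. Public vs. private coin flips in one round communication games. STOC 1996.
- [Tal96] M. Talagrand. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.

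## A Proof of the smoothness lemma

Let $p_a(y)=\mathbb E\,\psi(C(x),C(y))\in[-1,1]$, where $x=a\cos\delta+g'\sin\delta$. Put $\tau=\int_\delta^{2\delta}\tan\phi\,d\phi$. Since $\delta\le1/4$, we have $\phi\le\tan\phi\le4\phi/3$ on this interval. Hence $1.5\delta^2\le\tau\le2\delta^2$. By definition,
$$F_a(b)=\frac1\tau\int_\delta^{2\delta}\mathbb E\,p_a(b\cos\phi+g\sin\phi)\,\tan\phi\,d\phi.$$
Differentiating the Gaussian density shows that the expectation inside has gradient and Hessian in $b$ equal to
$$\cot\phi\;\mathbb E[p_a(y)\,g]\qquad\text{and}\qquad\cot^2\phi\;\mathbb E[p_a(y)(gg^\top-I)].$$
In the gradient, $\cot\phi$ cancels $\tan\phi$. So $\nabla F_a=\chi\mu_a$ with $\chi=\delta/\tau\in[1/(2\delta),1/\delta]$.

For a symmetric matrix $S$ with $\|S\|_F=1$, we have $\mathbb E(g^\top Sg-\mathrm{tr}\,S)^2=2$. Cauchy–Schwarz and $\cot\phi\le1/\delta$ give the bound on the Hessian.

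Finally, substitute $e^{-w}=\cos\phi$. This gives $F_a=\frac1\tau\int_{w_0}^{w_0+\tau}T_wp_a\,dw$ with $w_0=-\ln\cos\delta$. Since $T_hT_w=T_{h+w}$, applying $T_h$ shifts the interval of integration by $h$. This changes the value by at most $2h/\tau\le2h/\delta^2$. $\blacksquare$

## B Proof of the gain lemma

Write $F=F_a$ and $\mu=\mu_a(b)$. Because the system is memoryless, the vectors $X_i=s_ig_i$ are i.i.d. with mean $\mu$. If $q(v)=\Pr[s=1\mid g=v]$, their density with respect to $\gamma$ is
$$D_1(v)=1+q(v)-q(-v)\in[0,2].$$

**Relative entropy.** For a random vector $X$ with differential entropy $\mathsf h(X)$,
$$\mathrm{KL}(X\|\gamma)=-\mathsf h(X)+\tfrac12\mathbb E\|X\|^2+\tfrac n2\ln2\pi.$$
We have $\mathbb E\|Z\|^2=\mathbb E\|X_1\|^2+(N-1)\|\mu\|^2$. By (F3),
$$\mathrm{KL}(Z\|\gamma)\le\mathrm{KL}(X_1\|\gamma)+\tfrac N2\|\mu\|^2\le\ln2+\tfrac N2\|\mu\|^2.$$

**Replacing the summands.** Following Lindeberg's method, we replace the $X_i$ one at a time by independent $\mathcal N(\mu,I)$ vectors. These have density $D_2(v)=e^{\langle\mu,v\rangle-\|\mu\|^2/2}$ with respect to $\gamma$. The two laws have the same mean, so $D_1-D_2$ is orthogonal in $L^2(\gamma)$ to every affine function. Moreover,
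$$\|D_1-D_2\|_{L^2(\gamma)}\le\|D_1-1\|_{L^2(\gamma)}+\|D_2-1\|_{L^2(\gamma)}\le1+\sqrt{e-1}\le3.$$

Fix all summands but one. As a function of that summand, $F(b')$ has the form $H(v)=F(v_0+\theta v/N)$. Lemma 4.1 gives $\|\nabla^2H\|_F\le\sqrt2/(64N^2)$. Let $\bar H(v)=\mathbb E_\gamma H+\langle\mathbb E_\gamma\nabla H,v\rangle$. Two applications of (F4) give
$$\|H-\bar H\|_{L^2(\gamma)}^2\le\mathbb E_\gamma\|\nabla H-\mathbb E_\gamma\nabla H\|^2\le\mathbb E_\gamma\|\nabla^2H\|_F^2.$$
By Cauchy–Schwarz, each replacement changes $\mathbb EF(b')$ by at most $3\sqrt2/(64N^2)$. All $N$ replacements change it by at most $1/(2N)$.

**The Gaussian step.** Define $h$ by $e^{-2h}=1-\theta^2/N$, so that $h\le\theta^2/N$. After the replacements, the expected value is
$$T_hF(b+e^h\theta\mu)\ge F(b+e^h\theta\mu)-\frac{2h}{\delta^2}\ge F(b+e^h\theta\mu)-\frac1{2N}.$$
Write $e^h\theta=\beta\delta$, where $\beta\in[1/8,1/4]$. Taylor's theorem and Lemma 4.1 give
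$$F(b+\beta\delta\mu)\ge F(b)+\Big(\frac\beta2-\beta^2\Big)\|\mu\|^2\ge F(b)+\frac{\|\mu\|^2}{25}.$$
Combining the three estimates proves the lemma. $\blacksquare$

## C Proof of the loss lemma

**The second sketch confines the gradient.** Fix $b$. Let $g$ be the noise vector of a probe at $b$, and let $M'=C(y)$. Define
$$\zeta=\mathbb E[g\mid M'],\qquad\Sigma_b=\mathbb E[\zeta\zeta^\top].$$
We claim that $\mathrm{tr}\,\Sigma_b\le2k$. (Trace bounds of this kind are familiar from distributed estimation [BHO20].) In case (a) of Definition 2.1, the claim follows from (F2) and $I(g;M')\le I(y;M')\le k$. In case (b), let $\Pi_A$ be the projection onto the row space of $A$. Then $M'$ is a function of $(A,\phi,\Pi_Ag)$, and the conditional mean of $g$ given this triple is $\Pi_Ag$. Jensen's inequality gives $\mathrm{tr}\,\Sigma_b\le k$.

For each possible sketch $m$ of the first input, put
$$v(m,b)=\mathbb E[\psi(m,M')\,g]=\mathbb E[\psi(m,M')\,\zeta].$$
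Since $|\psi|\le1$, we have $\langle v(m,b),w\rangle^2\le w^\top\Sigma_bw$ for all $w$. Let $\Pi_b$ project onto the top $\min(d,n)$ eigenvectors of $\Sigma_b$, chosen measurably in $b$. The remaining eigenvalues are at most $2k/d$, so
$$\|(I-\Pi_b)\,v(m,b)\|\le\sqrt{2k/d}\qquad\text{for all }m\text{ and }b.\tag{4}$$

**The first sketch carries little information.** Let $M=C(a\cos\delta+g'\sin\delta)$ be a fresh sketch. The two sketches in a query use independent coins, so
$$\mu_a(b)=\mathbb E[v(M,b)\mid a,b].\tag{5}$$
In case (a), $I(a;M)\le k$. In case (b), since $a\sim\gamma$, we have $I(a;M)\le\frac k2\ln(1+\cot^2\delta)$. In both cases,
$$I(a;M)\le k/\delta^2.\tag{6}$$

**Combining the bounds.** By the chain rule, the conditional law of $u$ given $b$ has expected relative entropy at most $K$ from $\gamma$. Apply (F1) conditionally on $b$. This gives a vector $u'\sim\gamma$ that is independent of $b$ and satisfies $\mathbb E\|u-u'\|^2\le2K$. It may depend on $a$. Draw $M$ independently of $(b,u,u')$ given $a$. With $\mu=\mu_a(b)$, decompose
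$$\langle\mu,u\rangle=\langle\mu,u-u'\rangle+\langle\mu,\Pi_bu'\rangle+\langle(I-\Pi_b)\mu,u'\rangle.$$
We bound the absolute value of the expectation of each term.

By Cauchy–Schwarz, the first contributes at most $\sqrt{2KG}$. Since $u'$ is independent of $b$, we have $\mathbb E\|\Pi_bu'\|^2\le d$, so the second contributes at most $\sqrt{dG}$.

By (5) and the conditional independence of $M$, the expectation of the third term equals
$$\mathbb E\big\langle(I-\Pi_b)v(M,b),\,u'\big\rangle=\mathbb E\big\langle(I-\Pi_b)v(M,b),\,\mathbb E[u'\mid M,b]\big\rangle.$$
The independence of $u'$ and $b$, data processing and (6) give
$$I(u';M,b)=I(u';M\mid b)\le I(u',b\,;M)\le I(a;M)\le k/\delta^2.$$
By (F2) and (4), the third term contributes at most $\sqrt{2k/d}\cdot\sqrt{2k}/\delta=2k/(\delta\sqrt d)$. $\blacksquare$

## D Proof of the reference walk lemma

**Part 1.** The vectors $a,z$ and the batch times have the same law in both walks. Given these and the earlier batches, the vector $Z$ of batch $j$ has the law in Lemma 4.2, with $b=b_{t_j-}$ and $N=N(t_j)$. The chain rule and (1) give
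$$\mathrm{KL}(P_t\|Q_t)\le\mathbb E\sum_{t_j\le t}\Big(\frac{N(t_j)}2\|\mu_a(b_{t_j-})\|^2+1\Big)=K(t).$$
Initially $(b_0,u_0)\sim\gamma\otimes\gamma$. Rotations preserve this law. So does the update $b\leftarrow\sqrt{1-\theta^2/N}\,b+\theta Z/\sqrt N$ with an independent $Z\sim\gamma$.

**Part 2.** We have $\mathbb E\sum_j1/N(t_j)=\int_0^1\rho/N\le\eta$. Apply Markov's inequality.

**Part 3.** Given the batch times, every vector in the reference walk is a linear combination of independent standard Gaussian vectors, with fixed scalar coefficients. For $w\in\{a,z\}$, let
$$c(t)=\big(\mathrm{corr}(b_t,w),\ \mathrm{corr}(u_t,w)\big)\in\mathbb R^2,$$
and let $\bar c(t)$ be the same quantity for the walk without batches.

Between batches, $c$ and $\bar c$ undergo the same rotation. Batch $j$ multiplies the first coordinate of $c$ by a number in $[1-\theta^2/N(t_j),\,1]$. It therefore increases $\|c-\bar c\|$ by at most $\theta^2|\bar c_1(t_j)|/N(t_j)$. For light batch times, we get $\|c(t)-\bar c(t)\|\le\theta^2\max_{t'}|\bar c_1(t')|$.

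For $w=a$, we have $\bar c_1(t)=\sin(\omega-2\omega t)$, which is at most $\sin\omega$ in absolute value. For $w=z$, we have $\bar c_1(t)=\cos(\omega-2\omega t)$. $\blacksquare$

## E Proof of Proposition 5.1

We use Kashin's theorem in its dual form [Kas77, LV10]. There is an absolute constant $\kappa$ such that, for a uniformly random subspace $U\subset\mathbb R^D$ of dimension at least $D/6$, the following holds with probability greater than $1/2$: for every unit vector $x$, some vector in $x+U$ has all entries at most $\kappa/\sqrt D$ in absolute value.

By padding, assume $n=\lfloor c\alpha^2k^2\rfloor\ge k$. Let $D\in[3n,6n)$ be a power of two. Choose three mutually orthogonal $n$-dimensional subspaces $U_0,U_1,U_2$ of $\mathbb R^D$ at random. With positive probability both $U_1$ and $U_2$ have Kashin's property. Fix such a choice and identify $\mathbb R^n$ with $U_0$. Every unit input $x$ then has representatives $x^{(1)}\in x+U_1$ and $x^{(2)}\in x+U_2$ with entries bounded by $\kappa/\sqrt D$. By orthogonality, $\langle x^{(1)},y^{(2)}\rangle=\langle x,y\rangle$.

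To sketch $x$, round the entries of both representatives to $\pm\kappa/\sqrt D$, independently and without bias. Identify the coordinates with the field $\mathbb F_D$. Let $S$ be the image of a fixed set of size $j=\lfloor k/4\rfloor$ under a random invertible affine map of $\mathbb F_D$. Output the affine map and the signs of both rounded vectors on $S$. This takes $2\log_2D+2j\le k$ bits when $c$ is small.

Given sketches of $x$ and $y$ with sets $S$ and $S'$, let $w_i$ be the product of the rounded entries $x^{(1)}_i$ and $y^{(2)}_i$. The estimator returns the sign of
$$\Big(\frac Dj\Big)^2\sum_{i\in S\cap S'}w_i,$$
which has mean $\langle x,y\rangle$.

The indicators of the events $i\in S\cap S'$ have mean $(j/D)^2$. Their pairwise covariances are all equal and lie in $[-(j/D)^4,0]$. So, given the rounding, the variance of the estimate is at most $(D/j)^2\sum_iw_i^2=\kappa^4D/j^2$. The rounding adds at most $\kappa^4/D\le\kappa^4D/j^2$. The total is $O(c\alpha^2)$, and for small $c$ Chebyshev's inequality completes the proof. $\blacksquare$
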